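# Second order sufficient optimality conditions for parabolic systems with nonconvex pointwise state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems for semilinear reaction-diffusion systems with a distributed control in a Euclidean ball and nonlinear, possibly nonconvex, pointwise state constraints. At a stationary point with nondegenerate active constraints and a quadratically growing Hamiltonian, we prove that positivity of the Hessian of the Lagrangian on the critical cone implies quadratic growth. The cone is not enlarged. If all components have the same diffusion, this holds in every dimension $d\ge2$, with measurable coefficients and mixed boundary conditions. For different diffusions we assume a single constraint which is inactive on the spatial boundary. The result then holds for $d=2$ with measurable coefficients. For $d=3,4$ it holds if the constraint has a Lipschitz gradient and the diffusivities are constants whose ratio is less than $2d/(d-2)$. For $C^2$ data this bound is sharp, and the ball cannot in general be replaced by a box.

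## 1. Introduction

This paper deals with second order sufficient conditions for semilinear parabolic systems whose state has to satisfy inequalities $g_j(x,t,y(x,t))\le0$. The functions $g_j$ need not be convex, so a vector-valued state may, for instance, be kept outside a ball. Sufficient conditions provide the quadratic growth on which stability and discretization estimates for nonconvex problems are built.

In one space dimension such conditions are due to Raymond and Tröltzsch [17] and to Casas, de los Reyes and Tröltzsch [6], who work with the critical cone itself. Both papers use the continuity of the linearized solution operator from $L^2$ into the continuous functions, which fails for $d\ge2$. Krumbiegel and Rehberg [15, Theorem 4.2] reached $d=2,3$ for a scalar equation by adapting the splitting technique of [9]. They assume coercivity on an enlarged cone and obtain growth in an $L^\infty$-neighbourhood. Casas, Mateos and Rösch [7] obtained an $L^2$-neighbourhood, for $d=2,3$ again from coercivity on an enlarged cone. Hoppe and Neitzel [14] treat quasilinear equations. Casas, Chrysafinos and Mateos [5] treat boundary control of a class of two-component systems, also with an enlarged cone. In [5, 7, 15] the state constraints are bounds on the components of the state.

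Two questions are left open in [15]: whether the cone of [6] can be used for $d>1$, and whether nonlinear state constraints can be admitted [15, Remark 3.9]. The obstacle to the second is the term $\int g_{yy}[z,z]\,d\mu$ in the Hessian, where $z$ is the linearized state and $\mu$ the multiplier. This term is in general unbounded with respect to the $L^2$-norm of the control. A nondegenerate constraint on a scalar state can locally be rewritten as a bound, but for systems there is no such way out.

Our main result, Theorem 4.4, answers both questions for controls in a ball. We assume that the active constraint gradients are positively linearly independent and that the Hamiltonian grows quadratically. Then positivity of the Hessian on the critical cone implies quadratic growth in each of the following cases:

- equal diffusion operators, in every dimension $d\ge2$;
- arbitrary diffusion operators for $d=2$, with one constraint that is active only in the interior;
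- constant diffusivities $a_i$ for $d=3,4$, with one such constraint having a Lipschitz gradient, provided that $\max a_i/\min a_i<2d/(d-2)$.

The growth holds in a norm stronger than that of $L^2$. If the cost is uniformly convex in the control, only the states need to be close. Since an interval is a ball, the problem of [15] is included, and Proposition 4.7 shows that our theorem contains [15, Theorem 4.2].

The bound on the diffusivities is not an artefact. For $d=3$ the theorem is true for ratios below $6$ and, for $C^2$ data, false for every ratio from $6$ on. For box constraints it fails even with equal diffusivities, so the obstacle noted in [15] is real.

The proof rests on two estimates. First, the adjoint state $p$ dominates a heat potential of $\mu$, although the system has no maximum principle. Second, this makes the linearized solution operator compact from $L^2((1+|p|)\,dx\,dt)$ into $L^2(\mu)$. The weight is paid for by the curvature of the ball.

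Several ingredients are borrowed. The contradiction argument follows [6]. Growth of the Hamiltonian is used as in [3], and curvature terms for control sets appear in [4]. The variational curvature term in Theorem 4.4 ii) is modelled on [10]. Potentials of multipliers were used for elliptic problems in [8], and trace inequalities for potentials are classical [1].

Section 2 states the problem and collects kernel estimates. Section 3 introduces the adjoint state and proves the compactness theorem. Section 4 contains the sufficient conditions and Section 5 the counterexamples. The lower estimate for the adjoint state is proved in the appendix.

## 2. Semilinear parabolic systems

Let $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. For $y,u$ with values in $\mathbb R^N$ we consider

$$
\left.\begin{aligned}
&\min J(y,u):=\int_Q L(X,y,u)\,dX+\int_\Sigma l(X,y)\,d\sigma\,dt,\\
&\partial_ty_i-\nabla\cdot\kappa_i\nabla y_i+f_i(X,y)=u_i\quad\text{in }Q,\quad i=1,\dots,N,\\
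&\nu\cdot\kappa_i\nabla y_i=0\ \text{ on }\Gamma\times(0,T),\qquad y=0\ \text{ on }(\partial\Omega\setminus\Gamma)\times(0,T),\qquad y(\cdot,0)=0,\\
&u(X)\in U:=\{u\in\mathbb R^N:|u-u_0|\le R\}\quad\text{a.e. in }Q,\\
&g_j(X,y(X))\le0\quad\text{for all }X\in K,\quad j=1,\dots,M.
\end{aligned}\right\}\tag{P}
$$

Here $R>0$, and $K\subset\overline Q$ is compact. The problem of [15] corresponds to $N=M=1$ and $g_1=y_c-y$.

### 2.1. Notations and assumptions

We write $X=(x,t)$, $Y=(\xi,s)$ and $\tau=t-s$. The letters $c,C$ denote positive constants that may change from line to line.

A pair $(y,u)$ is *feasible* if $u$ is measurable, $y$ is a bounded weak solution, and all constraints hold. We fix a feasible pair $(\bar y,\bar u)$. Derivatives of the data written without arguments are evaluated along this pair. We put
$$A_j=\{X\in K:g_j(X,\bar y(X))=0\},\qquad A=\bigcup_jA_j,\qquad \mathbf n_j(X)=\nabla_yg_j(X,\bar y(X)).$$

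**(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, and $\Omega\cup\Gamma$ is regular in the sense of Gröger [13]. The matrices $\kappa_i(x)$ are measurable, bounded, symmetric and uniformly elliptic.

**(A2)** $f,L,l$ are measurable in $X$ and of class $C^2$ in $(y,u)$. On bounded sets of $(y,u)$, and uniformly in $X$, they and their first two derivatives are bounded, and the second derivatives are uniformly continuous in $(y,u)$.

**(A3)** $g_j$, $\nabla_yg_j$ and $\nabla_y^2g_j$ are continuous on $\overline Q\times\mathbb R^N$.

**(A4)** For no $X\in A$ is zero a convex combination of the vectors $\mathbf n_j(X)$ with $X\in A_j$.

**Assumption 2.1.** One of the following cases holds.

- **(I)** $\kappa_1=\dots=\kappa_N$.
- **(II)** $d=2$, $M=1$ and $A\subset\Omega\times[0,T]$.
- **(III)** $d\in\{3,4\}$, $M=1$, $A\subset\Omega\times[0,T]$, and $\nabla_yg_1$ is locally Lipschitz in $(X,y)$. Moreover, $\kappa_i=a_iI$ with constants satisfying $\max_i a_i/\min_i a_i<2d/(d-2)$.

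These assumptions are in force in Sections 2–4 and in the appendix. The $W^{1,q}$-isomorphism property [15, Assumption 2.6] is not needed.

### 2.2. Discussion of the state equation

A *kernel* is a Borel function $E(X,Y)$ on $\overline Q\times Q$ that vanishes for $\tau\le0$. We set
$$Eh(X)=\int_QE(X,Y)h(Y)\,dY,\qquad E^*m(Y)=\int E(X,Y)\,dm(X),\qquad E^\delta=E\,1_{\{\tau<\delta\}},$$
and $E\circ E'$ is the kernel of the composition. Let
$$\Phi_a=(4\pi a\tau)^{-d/2}e^{-|x-\xi|^2/(4a\tau)}1_{\{\tau>0\}}.$$
For $a\le a'$ we have
$$\Phi_a\le C\Phi_{a'},\qquad \tau^{\frac d2(1-a/a')}\Phi_{a'}=C\Phi_a^{a/a'}\le C(1+\Phi_a).\tag{2.1}$$

We quote the following result from [12, 11].

**Proposition 2.2.** *The semigroup generated by $\nabla\cdot\kappa_i\nabla$ with the mixed boundary conditions has a nonnegative kernel $G_i$. It is symmetric in $(x,\xi)$, continuous for $\tau>0$ and $x,\xi\in\overline\Omega$, and satisfies $G_i\le C\Phi_{\bar a}$ for $\tau\le T$ and some $\bar a>0$.*

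With $G=\operatorname{diag}(G_i)$, Duhamel's formula reads $y=G(u-f(\cdot,y))$. The map $X\mapsto G(X,\cdot)$ is continuous from $\overline Q$ into $L^1(Q)$. Hence $G$ maps bounded subsets of $L^\infty(Q)$ to equicontinuous sets. In particular, all states are continuous on $\overline Q$.

**Lemma 2.3.** *Let $\tilde G_i$ be the heat kernel on $\mathbb R^d$ of a bounded elliptic extension of $\kappa_i$, and let $\Omega'\subset\Omega$ be compact. Then $|G_i-\tilde G_i|\le C$ whenever $x\in\Omega'$ or $\xi\in\Omega'$.*

*Proof.* By Aronson's theorem [2], $\tilde G_i$ has two-sided Gaussian bounds. Choose smooth domains with $\Omega'\subset\Omega_1\Subset\Omega_2\Subset\Omega$. By the upper bounds, both kernels are bounded for $\xi\in\Omega_1$ and $x$ outside $\Omega_2$ or near $\partial\Omega_2$.

Apply both semigroups to $\phi\in C_c^\infty(\Omega_1)$. The difference solves the homogeneous equation in $\Omega_2\times(0,T)$, vanishes initially, and is bounded by $C\|\phi\|_{L^1}$ near $\partial\Omega_2$. By the maximum principle this bound holds throughout. This proves the claim for $\xi\in\Omega'$, and symmetry gives the rest. ∎

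In case (II), let $a_-\le a_+$ be such that $c\Phi_{a_-}\le\tilde G_i\le C\Phi_{a_+}$. In case (III), take $\tilde G_i=\Phi_{a_i}$, $a_-=\min a_i$ and $a_+=\max a_i$. We may assume $\bar a\ge a_+$. In both cases
$$c\Phi_{a_-}-C\le G_i\le C\Phi_{a_+}+C\quad\text{for }X\in A,\qquad \theta:=\frac{a_+}{a_-},\qquad (d-2)\theta<2d.\tag{2.2}$$

We define
$$\Phi=\Psi=G_1\ \text{ in case (I)},\qquad \Phi=\Phi_{\bar a},\ \ \Psi=\Phi_{a_-}\ \text{ in cases (II), (III)},\qquad \Theta=\sum_iG_i+\tau\Phi.$$
Thus $\Psi\le C\Phi$ and $\Theta\le C\Phi$. The kernel $\Phi$ is bounded on $\{|X-Y|\ge\delta\}$ for each $\delta>0$. The semigroup law and the Gaussian bound give, for $0\le b<1$,
$$\Phi\circ(\tau^b\Phi)\le\tau^{1+b}\Phi,\qquad\int_Q\tau^{-b}\Phi^\delta\,dY\le C\delta^{1-b},\qquad\Phi^*(dX+d\sigma\,dt)\le C.\tag{2.3}$$
For the last estimate, note that the integral of $\Phi$ over $\partial\Omega$ is at most $C\tau^{-1/2}$. It also follows that $\Theta\circ\Theta\le C\Theta$.

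### 2.3. Analysis of the linearized state equation

**Lemma 2.4.** *Let $F$ be a bounded measurable matrix function. For $h\in L^\infty(Q)^N$, the equation $z=G(h-Fz)$ has a unique bounded solution. It is given by a matrix kernel $S_F$ with*
$$|S_F-G|\le C\tau\Phi,\qquad|S_F-G+G\circ(FG)|\le C\tau^2\Phi,\qquad|S_F|\le C\Theta.\tag{2.4}$$
*The constants depend on $F$ only through a bound for $\|F\|_{L^\infty}$.*

*Proof.* By the semigroup law, the term of the Neumann series that contains $F$ exactly $n$ times is bounded by $C^{n+1}\tau^n\Phi/n!$. ∎

From now on $F=f_y$, $S=S_F$ and $z_h=Sh$. If $h_k\to h$ weakly-$*$ in $L^\infty$, then $z_{h_k}\to z_h$ pointwise, and hence uniformly by equicontinuity.

For a feasible pair we write $w=u-\bar u$ and $\eta=y-\bar y$.

**Lemma 2.5.** *Let $\|\eta\|_\infty\le1$ and $e=f(\cdot,y)-f(\cdot,\bar y)-F\eta$. Then, on $\overline Q$,*
$$\eta=S(w-e),\qquad|\eta|\le C\,\Theta|w|,\qquad|\eta-Sw|\le C\,\Theta(|\eta|^2)\le C\|\eta\|_\infty\Theta|w|.\tag{2.5}$$

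*Proof.* Subtracting the state equations gives the first identity. It also gives $\eta=S_{\tilde F}w$ with $\tilde F=\int_0^1f_y(\cdot,\bar y+\vartheta\eta)\,d\vartheta$. Now use (2.4), $|e|\le C|\eta|^2$ and $\Theta\circ\Theta\le C\Theta$. ∎

**Remark 2.6.** Up to the first time at which $|\eta|$ reaches $1$, the estimate (2.5) yields $|\eta|\le C(\delta+\delta^{-d/2}\|w\|_{L^1})$ for every $\delta\in(0,1)$. Hence $\|\eta\|_\infty\to0$ as $\|w\|_{L^1}\to0$.

## 3. Necessary optimality conditions

Let $\mu_j$ be finite nonnegative measures supported in $A_j$, and let $\mu=\sum_j\mu_j$. The adjoint state is
$$p(Y)=\int S(X,Y)^{\top}d\omega(X),\qquad d\omega=L_y\,dX+l_y\,d\sigma\,dt+\sum_j\mathbf n_j\,d\mu_j .$$
By (2.3), (2.4) and Fubini's theorem,
$$|p|\le C(1+\Phi^*\mu)\in L^1(Q),\qquad\int_Qp\cdot h\,dX=\int z_h\cdot d\omega\quad\text{for all }h\in L^\infty(Q)^N.\tag{3.1}$$

We introduce the Hamiltonian $H(X,u)=L(X,\bar y(X),u)+p(X)\cdot u$ and put $H_u=L_u+p$. The measures $\mu_j$ are *Lagrange multipliers* if, for almost all $X$,
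$$H_u\cdot(u-\bar u)\ge0\qquad\text{for all }u\in U.\tag{3.2}$$

Multipliers exist at a local minimizer that satisfies the linearized Slater condition; see [18] and [15, Theorem 3.7]. This condition asks for a $U$-valued control $\hat u$ with $g_j(\cdot,\bar y)+\mathbf n_j\cdot z_{\hat u-\bar u}<0$ on $K$, and it implies (A4). We simply assume that multipliers are given.

With $\lambda=|H_u|/R$, condition (3.2) means that $H_u=-\lambda(\bar u-u_0)$ and that $|\bar u-u_0|=R$ wherever $\lambda>0$. Consequently, for $u=\bar u+w\in U$,
$$H_u\cdot w=\tfrac\lambda2|w|^2+\lambda\psi(u),\qquad\psi(u):=\tfrac12(R^2-|u-u_0|^2)\ge0.\tag{3.3}$$

The next estimate is proved in the appendix.

**Proposition 3.1.** *We have $\Psi^*\mu\le C(1+|p|)$ almost everywhere in $Q$.*

We introduce a Hilbert space and a finite measure on $\overline Q$:
$$V=L^2\big(Q,(1+|p|)\,dX\big)^N,\qquad dm=(1+|p|)\,dX+d\sigma\,dt+d\mu.$$

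**Theorem 3.2.** *For $v\in V$ we have $\|\Theta|v|\|_{L^2(m)}\le C\|v\|_V$. In particular, $z_v=Sv$ is defined $m$-almost everywhere. The operator $S:V\to L^2(m)^N$ is compact.*

*Proof.* The kernels $\Theta-\Theta^\delta$ and $S-S^\delta$ are bounded, so they define Hilbert–Schmidt operators from $L^2(Q)$ into $L^2(m)$. Since $|S|\le C\Theta$, it suffices to show
$$\|\Theta^\delta|v|\|_{L^2(m)}\le\varepsilon(\delta)\|v\|_V,\qquad\varepsilon(\delta)\to0\ \text{ as }\delta\to0.$$

*Step 1: the measure $\mu$.* We claim that
$$\varepsilon_1(\delta):=\sup_{X\in A}\int_Q\frac{\Theta^\delta(X,Y)^2}{1+\Psi(X,Y)}\,dY\to0 .$$
In case (I) this follows from $\Theta\le C\Psi$ and (2.3).

In the other cases, $\Theta\le C(\Phi_{a_+}+1+\tau\Phi)$ for $X\in A$. The spatial integral of $(\tau\Phi)^2$ is at most $C\tau^{2-d/2}$, which is integrable near zero. By (2.2) we can choose $\vartheta$ with
$$\frac{d-2}{d}<\vartheta<\min\Big\{1,\frac2\theta\Big\}.$$
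Since $1+\Psi\ge\Psi^\vartheta$ and $\vartheta<2/\theta$,
$$\int_\Omega\frac{\Phi_{a_+}^2}{1+\Psi}\,d\xi\le C\tau^{-d+\vartheta d/2}\int_{\mathbb R^d}\exp\Big(-\Big(\frac2\theta-\vartheta\Big)\frac{|\xi|^2}{4a_-\tau}\Big)d\xi=C\tau^{-(1-\vartheta)d/2}.$$
This is integrable near zero as well, which proves the claim.

The Cauchy–Schwarz inequality and Proposition 3.1 now give
$$\int(\Theta^\delta|v|)^2d\mu\le\varepsilon_1(\delta)\int_Q\big(\mu(A)+\Psi^*\mu\big)|v|^2\,dY\le C\varepsilon_1(\delta)\|v\|_V^2 .$$

*Step 2: the measure $m_1=m-\mu$.* There is $b\in[0,1)$ with $\tau^{1+b}\Phi\le C(1+\Psi)$. In case (I) take $b=0$. Otherwise use (2.1) together with $\frac d2(1-a_-/\bar a)<2$, which holds because $d\le4$. By (2.3), (3.1) and Proposition 3.1,
$$(\tau^b\Phi)^*m_1\le C+C(\tau^{1+b}\Phi)^*\mu\le C(1+|p|).$$
The Cauchy–Schwarz inequality gives $(\Theta^\delta|v|)^2\le C\delta^{1-b}(\tau^b\Phi)(|v|^2)$. Integration with respect to $m_1$ yields the bound $C\delta^{1-b}\|v\|_V^2$. ∎

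Thus the Hessian of the Lagrangian is a bounded quadratic form on $V$. Including the multiplier $\lambda$ of the control constraint, it reads
$$\mathcal L''[v]=\int_QW[v,v]\,dX+B[v],\qquad W=L_{uu}+\lambda I,$$
where
$$B[v]=\int_Q\big(2L_{yu}[z_v,v]+(L_{yy}-p\cdot f_{yy})[z_v,z_v]\big)dX+\int_\Sigma l_{yy}[z_v,z_v]\,d\sigma\,dt+\sum_j\int (g_j)_{yy}[z_v,z_v]\,d\mu_j .$$

For feasible pairs we put
$$D(y,u)=\int_Q\big(H(X,u)-H(X,\bar u)\big)dX+\sum_j\int|g_j(X,y)|\,d\mu_j .$$

**Proposition 3.3.** *i) If $(y,u)$ is feasible and $\|\eta\|_\infty\le1$, then*
$$|J(y,u)-J(\bar y,\bar u)-D(y,u)|\le C\|w\|_V\|\eta\|_{L^2(m)}\le C\|w\|_V^2.\tag{3.4}$$

*ii) Let $(y_k,u_k)$ be feasible with $\|\eta_k\|_\infty\to0$. Let $0<r_k\to0$ and $v_k:=w_k/r_k\rightharpoonup v$ in $V$. Then $\eta_k/r_k\to z_v$ in $L^2(m)$, and*
$$J(y_k,u_k)-J(\bar y,\bar u)=D(y_k,u_k)+\tfrac12r_k^2B[v]+o(r_k^2).\tag{3.5}$$

*Proof.* We expand $J(y,u)+\sum_j\int g_j(X,y)\,d\mu_j$ in $y$ around $\bar y$. By (2.5) and (3.1), the linear term is $\int\eta\cdot d\omega=\int_Qp\cdot(w-e)\,dX$. Expanding $e$ as well, we obtain
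$$\begin{aligned}J(y,u)-J(\bar y,\bar u)-D(y,u)={}&\int_Q\big(L_y(X,\bar y,u)-L_y\big)\cdot\eta\,dX+\frac12\int_Q\big(L_{yy}(X,\bar y,u)-p\cdot f_{yy}\big)[\eta,\eta]\,dX\\&+\frac12\int_\Sigma l_{yy}[\eta,\eta]\,d\sigma\,dt+\frac12\sum_j\int(g_j)_{yy}[\eta,\eta]\,d\mu_j+o(1)\|\eta\|^2_{L^2(m)}.\end{aligned}$$
Here $o(1)$ is bounded and tends to zero with $\|\eta\|_\infty$. By (2.5) and Theorem 3.2, $\|\eta\|_{L^2(m)}\le C\|w\|_V$. This proves i).

For ii), the same results give $\|\eta_k/r_k-Sv_k\|_{L^2(m)}\le C\|\eta_k\|_\infty$ and $Sv_k\to z_v$ in $L^2(m)$. Since $w_k\to0$ in $L^2$, the bounded matrices $L_{yy}(X,\bar y,u_k)$ and $\int_0^1L_{yu}(X,\bar y,\bar u+\vartheta w_k)\,d\vartheta$ converge in measure to $L_{yy}$ and $L_{yu}$. After division by $r_k^2$, each integral above contains at most one factor that converges only weakly. Hence we may pass to the limit. ∎

## 4. Second order sufficient optimality conditions

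We impose the following growth condition on the Hamiltonian.

**(H)** There are $c_H>0$ and $\rho_0\in(0,\infty]$ such that, for almost all $X$,
$$H(X,u)-H(X,\bar u)\ge c_H|u-\bar u|^2\qquad\text{for all }u\in U\text{ with }|u-\bar u|\le\rho_0 .$$

If $L$ is uniformly convex in $u$, then (3.2) implies (H) with $\rho_0=\infty$. For $N=1$, (H) holds with a small $\rho_0$ if $L_{uu}\ge c$ on $\{|H_u|<\tau_0\}$ for some $\tau_0>0$. Indeed, $H_uw\ge\tau_0|w|$ on the complement of this set.

**Lemma 4.1.** *Assume (H).*

*i) Every feasible pair with $\|w\|_\infty\le\rho_0$ satisfies*
$$D(y,u)\ge c\|w\|_V^2.\tag{4.1}$$

*ii) Let $u_k$ be $U$-valued with $\|w_k\|_\infty\le\rho_0$. Let $0<r_k\to0$, $w_k/r_k\rightharpoonup v$ in $L^2(Q)^N$, and $H_u\cdot v=0$ a.e. Then*
$$\liminf_k\frac2{r_k^2}\int_Q\big(H(X,u_k)-H(X,\bar u)\big)dX\ge\int_QW[v,v]\,dX.\tag{4.2}$$

*Proof.* i) By (3.3), $H(X,u)-H(X,\bar u)\ge(\lambda/2-C)|w|^2$. A convex combination of this inequality and (H) gives the lower bound $c(1+\lambda)|w|^2$. It remains to note that $1+|p|\le C(1+\lambda)$.

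ii) By (3.3) we have, uniformly in $X$,
$$H(X,u)-H(X,\bar u)=\tfrac12W[w,w]+\lambda\psi(u)+o(|w|^2).\tag{4.3}$$
Let $\Pi(X)$ be the orthogonal projection onto $H_u(X)^\perp$. We first show that $W\ge0$ on the range of $\Pi$.

If $\lambda=0$, then (H) and (4.3) give $W[w,w]\ge0$ on an open half-space, hence everywhere. If $\lambda>0$, let $u$ tend to $\bar u$ along the sphere $\{\psi=0\}$. This gives $W[w,w]\ge0$ for all tangent vectors $w$.

Let $Q_n=\{\lambda=0\}\cup\{1/n\le\lambda\le n\}$. Where $\lambda>0$ we have $R|w-\Pi w|=\psi(u)+|w|^2/2$. On $\{1/n\le\lambda\le n\}$ and for $|w|\le\varepsilon$, this implies
$$W[w,w]\ge W[\Pi w,\Pi w]-C_n\varepsilon\big(\psi(u)+|w|^2\big).$$
For small $\varepsilon$, the term containing $\psi$ is absorbed by $\lambda\psi(u)$ in (4.3). Therefore, on all of $Q_n$ and for $|w|\le\varepsilon$,
$$H(X,u)-H(X,\bar u)\ge\tfrac12W[\Pi w,\Pi w]-\epsilon_n(\varepsilon)|w|^2,$$
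where $\epsilon_n(\varepsilon)\to0$ as $\varepsilon\to0$.

We use this estimate on $Q_n\cap\{|w_k|\le\varepsilon\}$. On the rest of $Q$ the integrand in (4.2) is nonnegative by (H). The measure of $\{|w_k|>\varepsilon\}$ tends to zero, so $1_{\{|w_k|\le\varepsilon\}}w_k/r_k\rightharpoonup v$. By weak lower semicontinuity and $\Pi v=v$, the left side of (4.2) is at least $\int_{Q_n}W[v,v]\,dX-C\epsilon_n(\varepsilon)$. Let $\varepsilon\to0$ and then $n\to\infty$. ∎

**Definition 4.2.** A *tangent sequence* for $v$ consists of feasible pairs $(y_k,u_k)$ and numbers $0<r_k\to0$ such that
$$\|w_k\|_\infty\le\rho_0,\qquad\|\eta_k\|_\infty\to0,\qquad v_k:=w_k/r_k\rightharpoonup v\ \text{ in }L^2(Q)^N.$$
The *critical cone* $C(\bar u)$ is the set of all $v\in V$ that have a tangent sequence and satisfy
$$H_u\cdot v=0\ \text{ a.e. in }Q,\qquad\mathbf n_j\cdot z_v=0\ \ \mu_j\text{-a.e.},\quad j=1,\dots,M.\tag{4.4}$$
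For $v\in C(\bar u)$ we set
$$\Upsilon(v)=\inf\ \liminf_k\frac{2D(y_k,u_k)}{r_k^2}-\int_QW[v,v]\,dX,$$
where the infimum runs over all tangent sequences for $v$.

By (4.2), $\Upsilon(v)\in[0,\infty]$.

The next lemma gives an explicit cone containing $C(\bar u)$. As in potential theory, we call a set *exceptional* if it lies in $\{\Theta\phi=\infty\}$ for some nonnegative $\phi\in L^2(Q)$.

**Lemma 4.3.** *Every $v\in C(\bar u)$ satisfies*
$$v\cdot(\bar u-u_0)\le0\ \text{ a.e. on }\{|\bar u-u_0|=R\},\qquad\mathbf n_j\cdot z_v\le0\ \text{ on }A_j\text{ outside an exceptional set}.\tag{4.5}$$

*Proof.* The first condition holds for $v_k$ and is preserved under weak limits.

For the second, pass to a subsequence with $\sum_k\|\eta_k\|_\infty<\infty$. Feasibility gives $\mathbf n_j\cdot\eta_k\le C|\eta_k|^2$ on $A_j$. By (2.5), it follows that
$$\mathbf n_j\cdot Sv_k\le C\,\Theta(\|\eta_k\|_\infty|v_k|)\quad\text{on }A_j .$$
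By Mazur's lemma there are convex combinations $\tilde v_n$ of $(v_k)_{k\ge n}$ with $\sum_n\|\tilde v_n-v\|_{L^2}<\infty$. Put
$$\phi=|v|+\sum_n|\tilde v_n-v|+\sum_k\|\eta_k\|_\infty|v_k|\in L^2(Q).$$
Wherever $\Theta\phi<\infty$, we have $S\tilde v_n\to Sv$ and $\Theta(\|\eta_k\|_\infty|v_k|)\to0$. ∎

For $N=1$, conditions (4.4) and (4.5) describe the cone of [6], up to the exceptional set on which $z_v$ need not be defined.

**Theorem 4.4.** *Assume (A1)–(A4) and Assumption 2.1. Let $(\bar y,\bar u)$ have Lagrange multipliers for which (H) holds. Consider the following property.*

**(QG)** *There are $\rho,\delta>0$ such that*
$$J(y,u)\ge J(\bar y,\bar u)+\delta\int_Q(1+|p|)\,|u-\bar u|^2\,dX$$
*for all feasible $(y,u)$ with $\|y-\bar y\|_\infty\le\rho$ and $\|u-\bar u\|_\infty\le\rho_0$.*

*i) If $\mathcal L''[v]>0$ for all $v\in C(\bar u)\setminus\{0\}$, then (QG) holds. In particular, positivity for all nonzero $v\in V$ satisfying (4.4) and (4.5) is sufficient.*

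*ii) (QG) holds if and only if $\mathcal L''[v]+\Upsilon(v)>0$ for all $v\in C(\bar u)\setminus\{0\}$.*

*Proof.* Since $\Upsilon\ge0$, part i) follows from ii) and Lemma 4.3.

*Sufficiency in ii).* Suppose that (QG) fails. Then there are feasible pairs with $\|\eta_k\|_\infty\le1/k$, $\|w_k\|_\infty\le\rho_0$ and
$$J(y_k,u_k)-J(\bar y,\bar u)<r_k^2/k,\qquad r_k:=\|w_k\|_V>0.\tag{4.6}$$
Write $D_k=D(y_k,u_k)$. By (4.1) and (3.4),
$$c\,r_k^2\le D_k\le r_k^2/k+Cr_k\|\eta_k\|_{L^2(m)} .$$
For large $k$ this gives
$$r_k\le C\|\eta_k\|_{L^2(m)}\to0,\qquad D_k\le Cr_k^2.\tag{4.7}$$

Along a subsequence, $v_k=w_k/r_k\rightharpoonup v$ in $V$, so we have a tangent sequence for $v$. By Proposition 3.3, $\eta_k/r_k\to z_v$ in $L^2(m)$. Hence (4.7) implies $z_v\ne0$, and so $v\ne0$.

Next we verify (4.4). We have $0\le H_u\cdot w_k\le H(X,u_k)-H(X,\bar u)+C|w_k|^2$. Therefore $\|H_u\cdot v_k\|_{L^1}\le Cr_k\to0$. On the other hand, $H_u\cdot v_k\rightharpoonup H_u\cdot v$ in $L^1(Q)$, because $|H_u|\le C(1+|p|)\in L^1(Q)$. Thus $H_u\cdot v=0$.

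Moreover, (4.7) gives $g_j(\cdot,y_k)/r_k\to0$ in $L^1(\mu_j)$. On $A_j$ we have $|g_j(\cdot,y_k)-\mathbf n_j\cdot\eta_k|\le C\|\eta_k\|_\infty|\eta_k|$, so the same sequence converges to $\mathbf n_j\cdot z_v$. Hence $v\in C(\bar u)\setminus\{0\}$.

Finally, (3.5) and (4.6) yield
$$\mathcal L''[v]+\Upsilon(v)\le\liminf_k\frac{2D_k}{r_k^2}+B[v]\le0,$$
which is a contradiction.

*Necessity in ii).* Let $v\in C(\bar u)\setminus\{0\}$. Take a tangent sequence for which $\liminf_k D_k/r_k^2$ is finite; if there is none, then $\Upsilon(v)=\infty$. Pass to a subsequence realizing this lower limit. By (4.1), $v_k$ is bounded in $V$, so $v_k\rightharpoonup v$ in $V$. From (3.5) and (QG) we get
$$\lim_k\frac{2D_k}{r_k^2}+B[v]\ge2\delta\|v\|_V^2 .$$
Taking the infimum over all tangent sequences finishes the proof. ∎

**Remark 4.5.** If $L$ is uniformly convex in $u$, then $\rho_0=\infty$. In this case (QG) holds whenever the states are uniformly close, and by Remark 2.6 also in an $L^1$-neighbourhood of $\bar u$. The term $\Upsilon$ is defined variationally, and we claim no formula for it.

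Boxes are admissible under an additional condition on the constraint gradient.

**Corollary 4.6.** *Let $U$ be a compact box and $L$ uniformly convex in $u$. Assume case (I) with $M=1$, and suppose that no component of $\mathbf n_1$ vanishes on $A$. Then Theorem 4.4 holds with $\lambda:=0$ and $\rho_0=\infty$, the first condition in (4.5) being replaced by the componentwise sign conditions.*

*Proof.* Apart from that sign condition, the shape of $U$ enters only through Lemma 4.1.

In Section 6.1 we may take $\zeta$ to be, up to its sign, any coordinate vector. Together with (3.1), this gives $1+|p|\le C(1+\min_i|p_i|)$. Since
$$H_u\cdot w=\sum_i|(H_u)_i||w_i|\ge c\min_i|(H_u)_i|\,|w|^2,$$
uniform convexity yields (4.1).

Further, $H(X,u_k)-H(X,\bar u)\ge\frac12W_k[w_k,w_k]$ with bounded matrices $W_k\ge0$ that converge to $L_{uu}$ in measure. Now $W_k[v_k,v_k]\ge2W_k[v_k,v]-W_k[v,v]$ gives (4.2). ∎

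We close this section with the comparison to [15]. Let $N=M=1$, $d\in\{2,3\}$, $U=[u_a,u_b]$ and $g_1=y_c-y$. Let $\mathcal C_0$ be the cone of all $h\in L^\infty(Q)$ such that $h\ge0$ where $\bar u=u_a$, $h\le0$ where $\bar u=u_b$, and $z_h\ge0$ on $A$. Put
$$\mathcal L_0''[h]=\int_QL_{uu}h^2\,dX+B[h],\qquad h^\circ=1_{\{|H_u|<\tau_0\}}h,\qquad\langle z_h,\mu\rangle=\int z_h\,d\mu .$$
Condition (SSC) of [15] asks for $\beta,\tau_0,\delta_0>0$ such that
$$\mathcal L_0''[h^\circ]\ge\delta_0\|h^\circ\|_{L^2}^2\quad\text{for all }h\in\mathcal C_0\text{ with }\langle z_h,\mu\rangle\le\beta\|h^\circ\|_{L^1}.\tag{4.8}$$

**Proposition 4.7.** *In this setting, the linearized Slater condition and (4.8) imply the hypotheses of Theorem 4.4 i) for a suitable multiplier and some $\rho_0>0$. Hence, by Remark 2.6, Theorem 4.4 contains [15, Theorem 4.2].*

*Proof.* The Slater condition provides $\hat h\in\mathcal C_0$ with $z_{\hat h}\ge1$ on $A$. Let $\chi=-1$ where $\bar u=u_b$, and $\chi=1$ elsewhere. The derivative $J'$ of the reduced cost is continuous on $L^2(Q)$. By (3.1) and density,
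$$J'h=\int_QH_uh\,dX+\langle z_h,\mu\rangle\qquad\text{for }h\in V.$$
Both terms are nonnegative on $\mathcal C_0$.

*Case 1: $\langle z_h,\mu\rangle\ge\beta\|h^\circ\|_{L^1}$ for all $h\in\mathcal C_0$.* Then $J'h\ge c_1\|h\|_{L^1}$ on $\mathcal C_0$, where $c_1=\min\{\beta,\tau_0\}$. Choose $h_k\to0$ weakly-$*$ such that $|h_k|$ is the indicator function of $\{u_a<\bar u<u_b\}$. Testing with $h_k+\|z_{h_k}\|_\infty\hat h$ shows that this set has measure zero.

Thus $h=0$ minimizes the linear functional $J'h-c_1\int_Q\chi h\,dX$ subject to $\chi h\ge0$ and $z_h\ge0$ on $A$. Since $\hat h$ is a Slater point, this convex problem has a multiplier $\mu'\ge0$ on $A$. The associated $H_u'$ satisfies $\chi H_u'\ge c_1$ a.e. For $\mu'$, therefore, (3.2) and (H) hold and $C(\bar u)=\{0\}$.

*Case 2: $\langle z_{h_*},\mu\rangle<\beta\|h_*^\circ\|_{L^1}$ for some $h_*\in\mathcal C_0$.* We first prove (H). Suppose that $E=\{|H_u|<\tau_0,\ L_{uu}<\delta_0/2\}$ has positive measure. The function $\frac1n1_E$ is a weak-$*$ limit of indicator functions of subsets of $E$ of measure $|E|/n$. Hence there are $E_n\subset E$ with $|E_n|=|E|/n$ and $\|S(\chi1_{E_n})\|_\infty\le C_1/n$.

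Put $h_n=\chi1_{E_n}+(C_1\hat h+\Lambda h_*)/n\in\mathcal C_0$. With $C$ independent of $\Lambda$ and $n$,
$$n\langle z_{h_n},\mu\rangle\le C+\Lambda\langle z_{h_*},\mu\rangle,\qquad n\|h_n^\circ\|_{L^1}\ge\Lambda\|h_*^\circ\|_{L^1}-C .$$
So (4.8) applies to all $h_n$ if $\Lambda$ is fixed large enough. However,
$$\mathcal L_0''[h_n^\circ]\le\frac{\delta_0|E|}{2n}+O(n^{-2}),\qquad\|h_n^\circ\|_{L^2}^2=\frac{|E|}n+O(n^{-2}),$$
which contradicts (4.8). Hence $|E|=0$, and (H) holds for a small $\rho_0$.

Now let $v\in C(\bar u)\setminus\{0\}$ and take a tangent sequence. Since $d\le3$, (2.5) and (2.3) give
$$|\eta_k-Sw_k|\le C\Phi\big((\Phi|w_k|)^2\big)\le C(\tau^{3/2}\Phi)(w_k^2)\le Cr_k^2 .$$
Thus $v_k+Cr_k\hat h\in\mathcal C_0$. By Mazur's lemma there are $h_n\in\mathcal C_0$ with $h_n\to v$ in $L^2(Q)$.

By (4.4), $\langle z_{h_n},\mu\rangle\le J'h_n\to J'v=0$ and $h_n^\circ\to v\ne0$. So (4.8) applies for large $n$. The form $\mathcal L_0''$ is continuous on $L^2(Q)$ by [15, Proposition 3.8], and $\lambda v=0$. We conclude that $\mathcal L''[v]\ge\delta_0\|v\|_{L^2}^2>0$. ∎

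## 5. Counterexamples

All examples share one construction. Let $N=2$, $M=1$, $\Gamma=\emptyset$, $f=0$, $l=0$, $\kappa_1=I$ and $\kappa_2=\theta I$. Let $K=\{X_0\}$ with $X_0=(x_0,T)$ and $x_0\in\Omega$. Put $P=G_1(X_0,\cdot)$, so that $P\le\Phi_1(X_0,\cdot)$, and define
$$\bar u=(-\min\{1,P\},0),\qquad\bar y=G\bar u,\qquad g_1(y)=y_1-\bar y_1(X_0)-\varphi(y_2).$$
Here $\varphi\in C^2(\mathbb R)$ satisfies $\varphi(0)=\varphi'(0)=0$.

The integrand $L$ will not depend on $y$. The Dirac measure $\mu$ at $X_0$ then gives $p=(P,0)$. The control $(-1,0)$ satisfies the linearized Slater condition.

Let $E=\{P<1/2\}$ and $\hat w=1_E/\int_EP\,dY$. Given a bounded function $w_2$, put
$$\varsigma=(G_2w_2)(X_0),\qquad w_1=\varphi(\varsigma)\hat w .$$
The state belonging to $\bar u+w$ satisfies $g_1=0$ at $X_0$, and
$$\tfrac12\|\bar u+w\|_{L^2}^2-\tfrac12\|\bar u\|_{L^2}^2=-\varphi(\varsigma)+\tfrac12\varphi(\varsigma)^2\|\hat w\|_{L^2}^2+\tfrac12\|w_2\|_{L^2}^2.\tag{5.1}$$

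Below, $\varepsilon\to0$ and $\ell=\log(1/\varepsilon)$. We denote by $\varphi_0$ a $C^2$-function that equals $\varsigma^2(\log(1/|\varsigma|))^{-1/4}$ near zero. Note that $\varphi_0''(0)=0$.

**Theorem 5.1.** *Let $d\ge3$ and $\theta\ge2d/(d-2)$. Take the unit ball for $U$, $L=\frac12|u|^2$ and $\varphi=\varphi_0$. Then (A1)–(A4), (3.2) and (H) hold, and $\mathcal L''[v]\ge\|v\|_{L^2}^2$ for all $v\in V$. Nevertheless, $\bar u$ is not a local minimizer in the sense of $L^\infty(Q)$. If $\theta>2d/(d-2)$, the same is true for $\varphi(\varsigma)=|\varsigma|^{2+\alpha}$ with small $\alpha>0$.*

*Proof.* We have $H_u=-\lambda\bar u$ with $\lambda=(P-1)_+$. Thus (3.2) holds, and so does (H) with $\rho_0=\infty$. Since $\varphi''(0)=0$, we have $B=0$.

With $\tau=T-s$, consider the shell
$$Z_\varepsilon=\Big\{Y:\ \varepsilon<\tau<2\varepsilon,\ \ \frac d2\ell<\frac{|\xi-x_0|^2}{4\tau}<\frac d2\ell+1\Big\}.$$
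Its measure is comparable to $\varepsilon^{1+d/2}\ell^{d/2-1}$. On $Z_\varepsilon$ we have $P\le(4\pi)^{-d/2}<1/2$. By Lemma 2.3, also $G_2(X_0,\cdot)\ge c\,\varepsilon^{-\frac d2(1-1/\theta)}$ there.

Take $w_2=\ell^{-1}1_{Z_\varepsilon}$. Then $w\to0$ uniformly, and $w$ is supported in $E$, where $|\bar u|<1/2$. So $\bar u+w$ is feasible for small $\varepsilon$. Moreover,
$$\frac{\varsigma^2}{\|w_2\|_{L^2}^2}\ge c\,\varepsilon^{1-\frac d2+\frac d\theta}\,\ell^{\frac d2-1},\qquad\varsigma\ge\varepsilon^{C}.\tag{5.2}$$
The exponent of $\varepsilon$ in the first inequality is nonpositive exactly when $\theta\ge2d/(d-2)$. Hence
$$\varphi_0(\varsigma)/\|w_2\|_{L^2}^2\ge c\,\ell^{1/4}\to\infty,$$
and (5.1) is negative for small $\varepsilon$. If the exponent is negative, the same conclusion holds for $|\varsigma|^{2+\alpha}$ as soon as $C\alpha<\frac d2-1-\frac d\theta$. ∎

The weight $1+|p|$ is bounded on $Z_\varepsilon$. So (5.2) also shows that Theorem 3.2 fails for $\theta\ge2d/(d-2)$, even for polynomial data such as $\varphi(\varsigma)=\varsigma^2$.

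**Proposition 5.2.** *Let $\theta=1$. In both of the following cases, (3.2) and (H) hold, and $\mathcal L''[v]=\|v\|_{L^2}^2$ (with $\lambda:=0$) for every $v$ whose components vanish wherever the corresponding components of $H_u$ do not. Yet $\bar u$ is not a local minimizer in the sense of $L^\infty(Q)$.*

*i) $d\ge3$, $U=[-1,1]\times[0,1]$, $L=\frac12|u|^2+u_2$ and $\varphi(\varsigma)=\varsigma^2$.*

*ii) $d=2$, $U=[-1,1]^2$, $L=\frac12|u|^2$ and $\varphi=\varphi_0$.*

*Proof.* i) Here $H_u=((P-1)_+,1)$, which gives (3.2) and (H). The directions in question have $v_2=0$, so $B[v]=0$.

Let $w_2$ be $\varepsilon^{1/4}$ times the indicator function of $\{\varepsilon<\tau<2\varepsilon,\ |\xi-x_0|^2<\varepsilon\}$. Then $\varsigma^2\ge c\,\varepsilon^{5/2}$, whereas $\|w_2\|_{L^1}\le C\varepsilon^{11/4}$. The change in the cost is (5.1) plus $\|w_2\|_{L^1}$, and this is negative for small $\varepsilon$.

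ii) Here $H_u=((P-1)_+,0)$ and $B=0$. Take $w_2=\ell^{-1}\varepsilon P\,1_{\{\tau>\varepsilon\}}$, so that $\|w_2\|_\infty\le C/\ell$. By Lemma 2.3, $\int_{\{\tau>\varepsilon\}}P^2\,dY$ is comparable to $\ell$. Hence $\varphi_0(\varsigma)\ge c\,\varepsilon^2\ell^{-1/4}$ and $\|w_2\|_{L^2}^2\le C\varepsilon^2/\ell$. Again (5.1) is negative. ∎

In both cases $\mathbf n_1=(1,0)$, which Corollary 4.6 excludes. Case i) shows that the componentwise analogue of (4.8) is not sufficient for systems with a quadratic state constraint.

We do not know whether the conclusion of Theorem 5.1 can occur for $d=3$ with $C^3$ data. For unequal diffusions, we also leave open the dimensions $d\ge5$, variable coefficients for $d\ge3$, several constraints, and contact with the boundary.

## 6. Appendix

We prove Proposition 3.1. Fix $Y$ with $\Phi^*\mu(Y)<\infty$; this holds for almost all $Y$. Let $\mathcal B$ be the ball in $\mathbb R^{d+1}$ with centre $Y$ and radius $\delta<1$. The radius will be chosen independently of $Y$. Put
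$$q=\sum_j\int_{\mathcal B}S(X,Y)^\top\mathbf n_j(X)\,d\mu_j(X).$$

By (2.3), and because $\Phi$ is bounded outside $\mathcal B$, we have $|q|\le|p(Y)|+C_\delta$. For the same reason, the part of $\Psi^*\mu(Y)$ that comes from outside $\mathcal B$ is at most $C_\delta$. So it suffices to prove
$$\int_{\mathcal B}\Psi(X,Y)\,d\mu(X)\le C(1+|q|).\tag{6.1}$$
We may assume that $\mathcal B$ meets $A$. The constants below do not depend on $Y$ or on $\delta$, once $\delta$ is small.

### 6.1. Equal diffusion operators

By (A4) and separation, each point of $\overline Q$ has a unit vector whose scalar products with the gradients active at that point are positive. The sets $A_j$ are closed and the $\mathbf n_j$ are continuous. By compactness, there is therefore $c_0>0$ such that, for small $\delta$, some unit vector $\zeta=\zeta(Y)$ satisfies $\zeta\cdot\mathbf n_j\ge c_0$ on $A_j\cap\mathcal B$ for all $j$.

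In case (I), (2.4) reads $|S-\Psi I|\le C\tau\Psi$. Hence
$$\zeta\cdot q\ge(c_0-C\delta)\int_{\mathcal B}\Psi\,d\mu,$$
and (6.1) follows for small $\delta$.

### 6.2. Different diffusion operators: 2d

Write $\mathbf n_1=\mathbf n=(\mathbf n^1,\dots,\mathbf n^N)$. By (A4) and uniform continuity, for small $\delta$ there is an index $i$ such that $\mathbf n^i$ has constant sign and $|\mathbf n^i|\ge c_0$ on $\mathcal B\cap\overline Q$.

Since $d=2$, we have $|S-G|\le C\tau\Phi\le C$. With (2.2) we obtain
$$|q_i|\ge c_0\int_{\mathcal B}G_i\,d\mu-C\ge c\int_{\mathcal B}\Psi\,d\mu-C.$$

### 6.3. Different diffusion operators: 3d and 4d

Now the coupling terms are unbounded, and a fast component could cancel the singularity of a slow one. We control these terms by using the equations for all components.

Put $\gamma=\frac d2(1-1/\theta)$. Then $\gamma<3/2$ by (2.2) and $d\le4$. Choose $0<\alpha<\alpha'<1/2$ with $1+\alpha>\gamma$. For small $\delta$, the spatial projection of $\mathcal B$ lies in a fixed compact subset of $\Omega$.

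Each $\bar y_i$ solves a heat equation with bounded right side and zero initial value. By interior regularity [16, Ch. IV] and the Lipschitz continuity of $\nabla_yg_1$,
$$|\mathbf n(X)-\mathbf n(Y)|\le C(|x-\xi|^2+|\tau|)^{\alpha'}\qquad\text{for }X\in\mathcal B\cap\overline Q .$$
Where $|x-\xi|^2>\tau^{\alpha/\alpha'}$, the kernels $\Phi_{a_i}$ are bounded. Therefore
$$|\mathbf n(X)-\mathbf n(Y)|\,\Phi_{a_i}\le C(\tau^\alpha\Phi_{a_i}+1).\tag{6.2}$$

Lemma 2.3, (2.1) and the semigroup law give $G_k\circ G_i\le C(\tau\Phi_{a_k}+\tau\Phi_{a_i}+1)$ for $X\in\mathcal B$. Since $d\le4$, the kernel $\tau^2\Phi$ is bounded. So (2.4) yields
$$|S_{ki}-\delta_{ki}\Phi_{a_i}|\le C(\tau\Phi_{a_k}+\tau\Phi_{a_i}+1).\tag{6.3}$$

Let $\nu_i=|\mathbf n^i(Y)|$ and $I_i(b)=\int_{\mathcal B}\tau^b\Phi_{a_i}(X,Y)\,d\mu(X)$. Define $I_+(b)$ in the same way with $a_+$. All these numbers are finite. Inserting (6.2) and (6.3) into $q_i=\sum_k\int_{\mathcal B}S_{ki}\mathbf n^k\,d\mu$, we find for every $i$
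$$\nu_iI_i(0)\le|q|+C\Big(I_i(\alpha)+\sum_k\nu_kI_k(1)+I_+(1+\alpha)+1\Big).\tag{6.4}$$

Hölder's inequality gives $I_i(1)I_i(\alpha)\le I_i(0)I_i(1+\alpha)$. If $I_i(0)>0$, we multiply (6.4) by $I_i(1)/I_i(0)\le\delta$ and obtain
$$\nu_iI_i(1)\le|q|+C\delta\sum_k\nu_kI_k(1)+CI_+(1+\alpha)+C .$$
If $I_i(0)=0$, this inequality is trivial. Summing over $i$ and taking $\delta$ small, we arrive at
$$\sum_k\nu_kI_k(1)\le C\big(|q|+I_+(1+\alpha)+1\big).\tag{6.5}$$

As in Section 6.2, there is an index $i$ with $\nu_i\ge c_0$. For this index, $I_i(\alpha)\le\delta^\alpha I_i(0)$, and (2.1) gives
$$I_+(1+\alpha)\le C\delta^{1+\alpha-\gamma}\big(1+I_i(0)\big).$$
Hence (6.4) and (6.5) imply
$$c_0I_i(0)\le C(1+|q|)+C\big(\delta^\alpha+\delta^{1+\alpha-\gamma}\big)I_i(0).$$
For small $\delta$ the last term can be absorbed. Since $\Psi\le C\Phi_{a_i}$, this proves (6.1) and thus Proposition 3.1. ∎

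## References

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, Berlin, 1996.

[2] D. G. Aronson, *Bounds for the fundamental solution of a parabolic equation*, Bull. Amer. Math. Soc., 73 (1967), pp. 890–896.

[3] T. Bayen, J. F. Bonnans and F. J. Silva, *Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations*, Trans. Amer. Math. Soc., 366 (2014), pp. 2063–2087.

[4] J. F. Bonnans, *Second-order analysis for control constrained optimal control problems of semilinear elliptic systems*, Appl. Math. Optim., 38 (1998), pp. 303–325.

[5] E. Casas, K. Chrysafinos and M. Mateos, *Optimal control of a class of reaction-diffusion systems with pointwise state constraints*, arXiv:2610.08114, 2026.

[6] E. Casas, J. C. de los Reyes and F. Tröltzsch, *Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints*, SIAM J. Optim., 19 (2008), pp. 616–643.

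[7] E. Casas, M. Mateos and A. Rösch, *New second order sufficient optimality conditions for state constrained parabolic control problems*, arXiv:2401.17621, 2024.

[8] E. Casas, M. Mateos and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 803–822.

[9] E. Casas, F. Tröltzsch and A. Unger, *Second order sufficient optimality conditions for some state-constrained control problems of semilinear elliptic equations*, SIAM J. Control Optim., 38 (2000), pp. 1369–1391.

[10] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[11] A. F. M. ter Elst and J. Rehberg, *Hölder estimates for second-order operators on domains with rough boundary*, Adv. Differential Equations, 20 (2015), pp. 299–360.

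[12] J. A. Griepentrog, H.-C. Kaiser and J. Rehberg, *Heat kernel and resolvent properties for second order elliptic differential operators with general boundary conditions on $L^p$*, Adv. Math. Sci. Appl., 11 (2001), pp. 87–112.

[13] K. Gröger, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann., 283 (1989), pp. 679–687.

[14] F. Hoppe and I. Neitzel, *Optimal control of quasilinear parabolic PDEs with state-constraints*, SIAM J. Control Optim., 60 (2022), pp. 330–354.

[15] K. Krumbiegel and J. Rehberg, *Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints*, SIAM J. Control Optim., 51 (2013), pp. 304–331. Statement numbers refer to WIAS Preprint No. 1700, 2012.

[16] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, American Mathematical Society, Providence, 1968.

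[17] J.-P. Raymond and F. Tröltzsch, *Second order sufficient optimality conditions for nonlinear parabolic control problems with state constraints*, Discrete Contin. Dyn. Syst., 6 (2000), pp. 431–450.

[18] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5 (1979), pp. 49–62.
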